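# Exact Convergence Rates of Efficient Bilevel Optimization for Meta Label Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta label correction trains a classifier on noisy labels while a meta model learns to repair them. The EBOMLC method of Nguyen and Ta does this without hypergradients. Its known guarantee is an $O(T^{-1/2})$ bound on the squared gradient of the upper loss in the main parameters, with a meta learning rate of order $1/T$. Under the same assumptions on the losses, we prove that the unchanged method attains $O(T^{-2/3})$ jointly in the main and meta parameters. We also prove that no predetermined learning rate schedule does better, and neither does any adaptive rule with steps at most $1/L$. The meta model need not learn slowly: convergence is guaranteed exactly when the ratio of meta to main learning rates is below $4/(1-\sqrt{1-\xi})^2$, where $\xi$ is the damping constant. Finally, the mini-batch method can stay away from stationarity forever, and removing the clipping from its multiplier restores convergence at any batch size.

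## I. Introduction

Deep networks are often trained on cheaply collected labels, many of which are wrong. Meta Label Correction (MLC) [2] uses a small clean dataset to train a second network that corrects these labels. The two networks are coupled through a bilevel problem, whose hypergradients are expensive.

Nguyen and Ta [1] avoid this cost with EBOMLC, which combines one inner gradient step with a damped dynamic barrier. Their main theorem gives
$$\min_{t\le T}\|\nabla_w\mathcal F(w_t,\alpha_t)\|^2=O(T^{-1/2})$$
for the upper loss $\mathcal F$, with main learning rate $C/\sqrt T$ and meta learning rate $c/T$. The theorem gives no guarantee for the meta parameters $\alpha$, and its proof uses exact gradients. The effect of a large meta learning rate is left open in [1].

In this work, we determine the worst-case behavior of EBOMLC.

1. We improve the rate to $O(T^{-2/3})$ and extend it to the meta parameters (Theorem 1).
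2. We prove matching lower bounds. One covers adaptive learning rates up to $1/L$ and matches the leading term in every parameter. The other covers predetermined schedules with arbitrarily long steps (Theorem 2).
3. We find the exact threshold on the ratio of the two learning rates (Theorem 3). For the value $\xi=0.5$ used in [1], it is about $46.6$.
4. We show that mini-batch noise causes a permanent error, and we remove this error with a signed multiplier (Theorem 4).

## II. Related Works

Learning with a clean subset is commonly done by sample reweighting [5] or by label correction [2]. EBOMLC belongs to the second group. To our knowledge, [1] contains its only previous analysis.

Dynamic barrier gradient descent is due to Gong, Liu and Liu [3], and BOME [4] applies it to the value function formulation of bilevel problems. Cao et al. [6] prove a balanced $O(T^{-1/2})$ rate for the squared residuals of nonconvex simple bilevel problems. Ahmadi et al. [7] and Cortild et al. [8] give stochastic versions whose batches grow with the accuracy. These works measure stationarity at both levels and use a different update, so they neither imply nor are implied by our results. The Bloop method [9] uses an unclipped projection and exploits its linearity in the projected gradient. Our signed multiplier borrows this idea.

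Our upper bounds use the standard descent argument for biased gradients [10], [11]. When the two learning rates are equal, the exponent $2/3$ can also be obtained from [11] after bounding the barrier term as in Section IV. Reaching the exact threshold requires the sharper Lemma 1. Building a hard function around a prescribed trajectory is a technique from [12], [13]. Here it must also control the look-ahead points. The general lower bounds for smooth nonconvex optimization, of order $1/T$ with exact gradients [14] and $\sigma/\sqrt T$ with noise [15], do not yield Theorem 2.

## III. Background

### A. Meta Label Correction

Let $z=(w,\alpha)$ collect the main and meta parameters. The lower loss $G(z)$ is the loss of the main model on the corrected noisy data. The upper loss $\mathcal F(z)$ is the loss of a mixture of the two models on the clean data. As in [1], the analysis uses only smoothness and boundedness of these functions.

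### B. The EBOMLC Update

Fix $\xi\in(0,1)$ and $\delta>0$. Let $\eta_t>0$ be the main learning rate, and write the meta learning rate as $\tau_t\eta_t$ with $\tau_t\ge0$. Put $(u_t,v_t)=(\nabla_w\mathcal F(z_t),\nabla_\alpha\mathcal F(z_t))$.

The inner step gives a look-ahead point and a gradient difference,
$$\pi_t=(w_t-\eta_t\nabla_wG(z_t),\ \alpha_t),\qquad q_t=(p_t,r_t)=\nabla G(z_t)-\nabla G(\pi_t).\tag{1}$$
The vector $q_t$ is denoted $\nabla\mathcal Q$ in [1]; see the proof of Lemma 2 there. The multiplier and the update are
$$\beta_t=\Big(\delta-\frac{\langle u_t,p_t\rangle}{\|q_t\|^2}\Big)_+,\tag{2}$$
$$w_{t+1}=w_t-\eta_t(u_t+\xi\beta_tp_t),\qquad \alpha_{t+1}=\alpha_t-\tau_t\eta_t(v_t+\xi\beta_tr_t).\tag{3}$$
Throughout, $x_+=\max\{x,0\}$ and $0/0=0$.

## IV. Motivation

By (2), the barrier term satisfies
$$\beta_t\|q_t\|\le\frac{\|p_t\|}{\|q_t\|}\|u_t\|+\delta\|q_t\|.\tag{4}$$

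The second term is $O(\eta_t)$. The analysis in [1] charges $O(\eta_t^2)$ per iteration for it, but its true cost is $O(\eta_t^3)$. This cost cannot be scheduled away. An oscillating lower loss creates regions that an upper gradient of size $\epsilon$ can cross only with learning rates $O(\epsilon)$.

The first term does not shrink with $\eta_t$. It cancels at most a fraction $\xi$ of the descent in $w$, but it also pushes $\alpha$, possibly uphill. The ratio $\tau_t$ decides whether this push can cancel the remaining descent.

Finally, the positive part in (2) is nonlinear, so unbiased noise in $u_t$ produces a biased direction.

## V. Method

### A. Learning Rates and the Signed Multiplier

Theorems 1–3 concern the unchanged update (1)–(3). Only the learning rates differ from [1]. The critical ratio is
$$\tau^*=\frac{4}{(1-\sqrt{1-\xi})^2}>4.$$
For mini-batch training we also consider the signed multiplier
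$$\beta_t=\delta-\frac{\langle u_t,p_t\rangle}{\|q_t\|^2},\tag{5}$$
which needs no additional gradient evaluation.

### B. Theoretical Analysis

The first two assumptions are those of [1] and hold throughout.

**Assumption 1 (Smoothness).** The functions $\mathcal F$ and $G$ are differentiable, with $L$-Lipschitz gradients in $z$.

**Assumption 2 (Boundedness).** The quantities $|\mathcal F|$, $|G|$, $\|\nabla\mathcal F\|$ and $\|\nabla G\|$ are at most $M$ everywhere.

An *instance* is such a pair $(\mathcal F,G)$ together with a starting point. The upper bounds also use the following condition.

**Assumption 3 (Learning rate ratio).** For some $\bar\tau\in[4,\tau^*)$, we have $\tau_t\le\bar\tau$ for all $t$.

Define
$$M_0=\min\{M,\sqrt{LM}\},\qquad A=\xi\delta LM_0,\qquad \gamma=1-\frac{\xi\bar\tau}{4(\sqrt{\bar\tau}-1)},\qquad \eta_{\max}=\frac{\gamma}{52\bar\tau L}.$$
As $\bar\tau$ increases from $4$ to $\tau^*$, the number $\gamma$ decreases strictly from $1-\xi$ to $0$. We measure stationarity by
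$$S_t^2=\|\nabla_w\mathcal F(z_t)\|^2+\tau_t\|\nabla_\alpha\mathcal F(z_t)\|^2.$$

**Theorem 1.** *Under Assumptions 1–3, if $\eta_t\le\eta_{\max}$ for all $t$, then*
$$\sum_{t<T}\eta_tS_t^2\le\frac{4M}{\gamma}+\frac{10\bar\tau A^2}{\gamma^2}\sum_{t<T}\eta_t^3.\tag{6}$$
*In particular, the constant learning rate $\eta^\circ=\min\{\eta_{\max},(\gamma M/(\bar\tau A^2T))^{1/3}\}$ gives*
$$\frac1T\sum_{t<T}S_t^2\le14\,\bar\tau^{1/3}\Big(\frac{AM}{\gamma^2T}\Big)^{2/3}+\frac{208\,\bar\tau LM}{\gamma^2T}.\tag{7}$$

With $\tau_t=1$, this bounds the full squared gradient by $O(T^{-2/3})$. The learning rates of [1] satisfy the hypotheses for large $T$, and (6) then recovers Theorem 1 of [1]. If $\delta=O(T^{-1/2})$, then (7) becomes $O(1/T)$.

For fixed $\delta$, the rate $T^{-2/3}$ is the best possible.

**Theorem 2.** *Let $0<\delta\le1$, and let the meta learning rates be arbitrary.*

*(a) For every $0<\epsilon\le M_0/18$, there is an instance with $w\in\mathbb R$ on which every run with all $\eta_t\le1/L$ satisfies*
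$$\|\nabla_w\mathcal F(z_t)\|=\epsilon\qquad\text{for all }t\le\frac{AM}{288(1-\xi)^2\epsilon^3}.$$

*(b) There is $\epsilon_0=\epsilon_0(L,M,\xi,\delta)>0$ with the following property. For every $T\ge1$ and all positive $\eta_0,\dots,\eta_{T-1}$, some instance with $w\in\mathbb R^3$ satisfies*
$$\|\nabla_w\mathcal F(z_t)\|^2=\epsilon_0^2\,T^{-2/3}\qquad\text{for all }t\le T.$$

In part (a), the learning rates may be chosen with full knowledge of the instance. For large $T$, it gives the lower bound $\frac1{44}\big(AM/((1-\xi)^2T)\big)^{2/3}$. With $\bar\tau=4$, the leading term of (7) is at most the same expression with $23$ in place of $1/44$. Thus the dependence on $T$, $L$, $M$, $\xi$ and $\delta$ is exact up to an absolute constant.

The next theorem addresses the question of large meta learning rates raised in [1].

**Theorem 3.** *(a) Under Assumptions 1–3, suppose that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^3<\infty$. Then $\nabla_w\mathcal F(z_t)\to0$. If also $\inf_t\tau_t>0$, then $\nabla\mathcal F(z_t)\to0$.*

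*(b) For every $\tau\ge\tau^*$ and $\bar\eta>0$, there is an instance with $w,\alpha\in\mathbb R$ on which every run with $\tau_t=\tau$ and $\eta_t\le\bar\eta$ satisfies $\|\nabla_w\mathcal F(z_t)\|=M_0/2$ for all $t$.*

Part (a) strengthens Theorem 2 of [1], which requires square-summable main rates and summable meta rates. Part (b) shows that, from $\tau^*$ onward, shrinking both learning rates does not help.

We now turn to mini-batches.

**Assumption 4 (Sampling).** At step $t$, all gradients in (1) come from one random loss $G_t$ satisfying Assumptions 1 and 2. In the multiplier and in (3), $(u_t,v_t)$ is replaced by an estimate $\hat g_t$. Given the past and $G_t$, this estimate has mean $\nabla\mathcal F(z_t)$ and mean squared error at most $\sigma^2$. The learning rates are deterministic.

**Theorem 4.** *(a) Under Assumptions 1–4, a constant learning rate $\eta\le\eta_{\max}$ gives*
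$$\frac1T\sum_{t<T}\mathbb E S_t^2\le\frac{4M}{\gamma\eta T}+\frac{5\bar\tau b^2}{2\gamma^2}+\frac{4\bar\tau^2L\eta\sigma^2}{\gamma},\tag{8}$$
*where $b=2A\eta+\xi\sigma$ for the multiplier (2), and $b=2A\eta$ for the signed multiplier (5). For (5) with $\eta=\min\{\eta^\circ,\sqrt{M/(LT)}/(\bar\tau\sigma)\}$, this is at most the right side of (7) plus $8\bar\tau\sigma\sqrt{LM/T}/\gamma$.*

*(b) For every $0<\sigma\le M_0$ and $\bar\eta>0$, there are an instance and estimates satisfying Assumption 4 with the following property. For the multiplier (2) and every schedule with $\eta_t\le\bar\eta$,*
$$\mathbb P\big(\|\nabla_w\mathcal F(z_t)\|=\xi\sigma/4\ \text{ for all }t\big)\ge0.99.$$

Hence the error of order $\sigma^2$ in (8) is unavoidable for (2), and the theorems of [1] do not extend to estimates of fixed variance. The signed multiplier attains the usual stochastic rate $O(T^{-1/2})$ without growing either batch.

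### C. Limitations

As in [1], the guarantees concern stationarity of the upper loss and do not assert optimality of the lower problem. The lower bounds are specific to EBOMLC. They do not cover rules that are adaptive and also take steps longer than $1/L$. The hard instances satisfy Assumptions 1 and 2 but are not claimed to be losses of particular networks. We do not analyze momentum or Adam, and we report no experiments.

## VI. Conclusion

The best worst-case rate of EBOMLC over learning rate schedules is $\Theta(T^{-2/3})$, and it is attained jointly in the main and meta parameters. The meta model may learn faster than the main model, up to the exact ratio $\tau^*$. With mini-batches, clipping the multiplier causes a permanent error, which the signed multiplier removes. The effect of these choices on test accuracy remains to be studied.

## Appendix

### A. Lemmas

Write $\langle(u,v),(u',v')\rangle_\tau=\langle u,u'\rangle+\tau\langle v,v'\rangle$, and let $\|\cdot\|_\tau$ be the associated seminorm. If $d=(d_w,d_\alpha)$ and $z^+=z-\eta(d_w,\tau d_\alpha)$ with $0\le\tau\le\bar\tau$, then Assumption 1 gives
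$$\mathcal F(z^+)-\mathcal F(z)\le-\eta\langle\nabla\mathcal F(z),d\rangle_\tau+\tfrac12L\bar\tau\eta^2\|d\|_\tau^2.\tag{9}$$
Smoothness also gives $\|\nabla G\|^2\le2L(G-\inf G)\le4LM$. Thus $\|\nabla G\|\le2M_0$, and (1) yields
$$\xi\delta\|q_t\|\le2A\eta_t.\tag{10}$$

**Lemma 1.** *Let $0\le\tau\le\bar\tau$, $g=(u,v)$, $q=(p,r)$ and $c=\|p\|/\|q\|$. Suppose that $\beta\in\mathbb R$ and $b\ge0$ satisfy $\xi|\beta|\|q\|\le\xi c\|u\|+b$. Then, for $d=g+\xi\beta q$ and $0<\eta\le\eta_{\max}$,*
$$-\eta\langle g,d\rangle_\tau+\tfrac12L\bar\tau\eta^2\|d\|_\tau^2\le-\frac{\gamma\eta}{2}\|g\|_\tau^2+\frac{5\bar\tau\eta b^2}{4\gamma}.$$

*Proof.* Put $U=\|u\|$, $V=\sqrt\tau\|v\|$ and $S=\|g\|_\tau$. Let $\varrho=\sqrt{\bar\tau}$ and $\omega=\varrho^2/(4(\varrho-1))$, so that $\gamma=1-\xi\omega$. By Cauchy–Schwarz,
$$\frac{|\langle g,q\rangle_\tau|}{\|q\|}\le cU+\varrho\sqrt{1-c^2}\,V\le\varrho S.$$
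Young's inequality gives $\varrho c\sqrt{1-c^2}\,UV\le\omega V^2+(\varrho-1)c^2(1-c^2)U^2$. Hence
$$cU\big(cU+\varrho\sqrt{1-c^2}\,V\big)\le\big(\varrho c^2-(\varrho-1)c^4\big)U^2+\omega V^2\le\omega S^2,$$
because the maximum of $\varrho x-(\varrho-1)x^2$ is $\omega$. It follows that
$$\langle g,d\rangle_\tau\ge\gamma S^2-\varrho bS\ge\tfrac34\gamma S^2-\bar\tau b^2/\gamma.$$

Next, $\xi\varrho<\xi\sqrt{\tau^*}=2(1+\sqrt{1-\xi})<4$. Thus $\|d\|_\tau\le S+\varrho(\xi S+b)\le5S+\varrho b$, and
$$\tfrac12L\bar\tau\eta\|d\|_\tau^2\le\frac{\gamma}{104}\cdot26(S^2+\bar\tau b^2)=\frac\gamma4(S^2+\bar\tau b^2).$$
Combine the two estimates and use $\gamma\le1$. ∎

The hard instances are built from three scalar functions.

*The ramp.* For $0<\epsilon\le M_0$ and a closed interval $I$ of length $M/\epsilon$, let
$$f_{\epsilon,I}'(x)=(\epsilon-L\operatorname{dist}(x,I))_+.$$
The total variation of $f_{\epsilon,I}$ is $M+\epsilon^2/L\le2M$. With a suitable additive constant, it therefore satisfies Assumptions 1 and 2. Its slope on $I$ is $\epsilon$.

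*The tail.* Fix a $C^2$ function $h$ with $h,h',h''$ bounded and $h(s)=e^s$ for $s\le0$. For a fixed vector $n$, the function $a\,h(\langle n,z\rangle)$ satisfies Assumptions 1 and 2 when $a>0$ is small.

*The wave.* Let $\zeta(\theta)=\min\{\theta,1,(3-\theta)_+\}$ on $[0,4]$, extended by $\zeta(\theta+4)=-\zeta(\theta)$. Given $a,\bar\eta>0$, put $\lambda=4a\bar\eta$ and define $H$ by $H'(x)=a\zeta(x/\lambda)$. Its range has length $2a\lambda$, so we may take $|H|\le a\lambda$. Also $|H'|\le a$, and $H'$ is $1/(4\bar\eta)$-Lipschitz.

For $0<\eta\le\bar\eta$, set
$$P(x,\eta)=H'(x)-H'(x-\eta H'(x)).$$
Let $\theta=(x/\lambda)\bmod4$ and $\vartheta=\eta\zeta(\theta)/(4\bar\eta)\le\min\{\theta,1\}/4$. Depending on the half-period containing $x$, the value $P/a$ is either $\zeta(\theta)-\zeta(\theta-\vartheta)$ or $\zeta(\theta+\vartheta)-\zeta(\theta)$. The function $\zeta$ is nondecreasing on $[0,2]$, nonincreasing on $[1,4]$ and zero on $[3,4]$. Therefore
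$$|P|\le a/4,\qquad P>0\Rightarrow\theta\in(0,\tfrac54),\qquad P<0\Rightarrow\theta\in(\tfrac74,3).\tag{11}$$
On the rising part of the wave,
$$P=\frac{\eta H'(x)}{4\bar\eta}\ge\frac{a\eta}{8\bar\eta}\qquad\text{if }x/\lambda\in[\tfrac12,1]+8\mathbb Z.\tag{12}$$

**Lemma 2.** *Let $0<\delta\le1$ and $0<\epsilon\le\min\{a/2,M/(9\lambda)\}$. Let $x_0=0$. Suppose that each step is either idle, meaning $x_{t+1}=x_t$, or of the form*
$$x_{t+1}=x_t+\eta_t(\epsilon-\xi\beta_tP_t),\qquad\beta_t=(\delta+\epsilon P_t/N_t^2)_+,\tag{13}$$
*with $0<\eta_t\le\bar\eta$, $P_t=P(x_t,\eta_t)$ and $N_t\ge|P_t|$. Then:*

*(i) If a step (13) has $P_t<0$, then $x_{t'}\ge x_t+\eta_t\epsilon$ for all $t'>t$.*

*(ii) We have $x_t\in I:=[-\lambda,M/\epsilon-\lambda]$ for all*
$$t\le\frac{\xi\delta aM}{144\,\bar\eta\kappa^2\epsilon^3}.$$
*Here $\kappa=1$ in general, and one may take $\kappa=1-\xi$ if always $N_t=|P_t|$.*

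*Proof.* If $P_t\ge0$, then $0\le\beta_tP_t\le\delta P_t+\epsilon$. If $P_t<0$, then $\beta_t\le\delta$. In both cases the step has length at most $\bar\eta(\epsilon+a/4)\le\lambda/4$.

A step can go left only if $P_t>0$. By (11), every half-line $[y,\infty)$ with $(y/\lambda)\bmod4\in[5/4,15/4]$ is therefore invariant. Taking $y=-\lambda$ gives $x_t\ge-\lambda$ for all $t$. If $P_t<0$, then $x_{t+1}\ge y:=x_t+\eta_t\epsilon$, and $(y/\lambda)\bmod4\in(7/4,13/4)$. This proves (i).

For (ii), let $J=\lfloor M/(9\lambda\epsilon)\rfloor\ge1$. Then $8J\lambda\le M/\epsilon-\lambda$. Before the sequence leaves $I$, its rightward steps must cover the intervals
$$[(8j+\tfrac34)\lambda,\ (8j+1)\lambda],\qquad0\le j<J,$$
whose total length is $J\lambda/4\ge M/(72\epsilon)$. A rightward step meeting one of them starts at a point where (12) holds. Its length is thus at most
$$\eta_t(\kappa\epsilon-\xi\delta P_t)\le\eta_t\Big(\kappa\epsilon-\frac{\xi\delta a\eta_t}{8\bar\eta}\Big)\le\frac{2\bar\eta\kappa^2\epsilon^2}{\xi\delta a}.$$
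Dividing the total length by this bound gives the stated number of steps. None of these steps leaves $I$, so the exit comes strictly later. ∎

**Lemma 3** ([16]; also Lemma 3 of [1]). *Let $a_t,b_t\ge0$ satisfy $\sum a_t=\infty$, $\sum a_tb_t<\infty$ and $|b_{t+1}-b_t|\le Ca_t$ for a constant $C$. Then $b_t\to0$.*

### B. Proof of Theorem 1

By (4) and (10), Lemma 1 applies at step $t$ with $b=2A\eta_t$. Together with (9), it gives
$$\mathcal F(z_{t+1})-\mathcal F(z_t)\le-\frac{\gamma\eta_t}{2}S_t^2+\frac{5\bar\tau A^2}{\gamma}\eta_t^3.$$
Summing and using $|\mathcal F|\le M$ proves (6). For a constant learning rate $\eta$, we obtain
$$\frac1T\sum_{t<T}S_t^2\le\frac{4M}{\gamma\eta T}+\frac{10\bar\tau A^2\eta^2}{\gamma^2}.$$
Put $\eta'=(\gamma M/(\bar\tau A^2T))^{1/3}$. Use $1/\eta^\circ\le1/\eta_{\max}+1/\eta'$ in the first term and $\eta^\circ\le\eta'$ in the second. This gives (7). ∎

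### C. Proof of Theorem 2

Both instances are independent of $\alpha$, so we omit that variable.

**Part (a).** Take the wave with $\bar\eta=1/L$ and $a=M_0/2$, so that $\lambda=2M_0/L$. Let $G=H$, $\mathcal F=-f_{\epsilon,I}$ and $w_0=0$, with $I$ as in Lemma 2. Since $a\lambda=M_0^2/L\le M$, this is an instance. Moreover, $\epsilon\le M_0/18\le\min\{a/2,M/(9\lambda)\}$.

While $w_t\in I$, we have $u_t=-\epsilon$, and the update is (13) with $N_t=|P_t|$. Lemma 2(ii) with $\kappa=1-\xi$ gives the claim.

**Part (b).** We prescribe a trajectory in which long steps are diverted into an extra coordinate. We then construct a lower loss that produces this trajectory.

Set
$$K=\frac{2000}{\xi\delta L},\qquad\bar\eta=2K,\qquad a=\min\Big\{\frac M{14},\sqrt{\frac{M}{17K}}\Big\},\qquad\lambda=8Ka,$$
$$\epsilon_0=\min\Big\{\frac{\xi\delta a}{2},\ \frac{M}{9\lambda},\ M_0,\ \Big(\frac{\xi\delta aM}{288K}\Big)^{1/3}\Big\},\qquad\epsilon=\epsilon_0T^{-1/3}.$$
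For $w=(x,y,s)$, let $\mathcal F(w)=-f_{\epsilon,I}(x)$ and $G_0(w)=H(x)+H(y)$. Start from $w_0=(0,y_0,0)$ with $y_0=3\lambda/2$.

*Step 1: the trajectory.* Given $w_t=(x_t,y_0,s_t)$ with $t<T$, define
$$\pi_t=w_t-\eta_t\nabla G_0(w_t)=(x_t-\eta_tH'(x_t),\ y_0-a\eta_t,\ s_t),$$
$$\psi_t=\min\{1,(\eta_t/K-1)_+\},\qquad p_t=(P_t,0,-a\psi_t),\qquad\beta_t=(\delta+\epsilon P_t/\|p_t\|^2)_+,$$
$$w_{t+1}=w_t+\eta_t\big((\epsilon,0,0)-\xi\beta_tp_t\big).$$
If $\eta_t\le2K$, take $P_t=P(x_t,\eta_t)$. If $\eta_t>2K$, choose $P_t\in(0,\epsilon/(\xi\delta)]$ with $\xi\beta_tP_t=\epsilon$. Such a value exists by the intermediate value theorem, and it gives $x_{t+1}=x_t$.

The sequence $s_t$ is nondecreasing, and $x_t$ satisfies the hypotheses of Lemma 2. By the choice of $\epsilon_0$, we have $x_t\in I$ for all $t\le T$.

To realize this trajectory, we must change the gradient of $G_0$ at $\pi_t$ by
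$$e_t=\nabla G_0(w_t)-\nabla G_0(\pi_t)-p_t.$$
If $\eta_t\le2K$, then $H'(y_0-a\eta_t)=a$, so $e_t=(0,0,a\psi_t)$. Otherwise $\psi_t=1$, and each of the three vectors defining $e_t$ has norm at most $\sqrt2a$. In both cases, $\|e_t\|\le6a\psi_t$.

*Step 2: separation of the look-ahead points.* Fix $t<t'<T$ and put $\Delta=\|\pi_t-\pi_{t'}\|$. The second coordinate gives
$$Ka|\psi_t-\psi_{t'}|\le a|\eta_t-\eta_{t'}|\le\Delta.\tag{14}$$
We claim that
$$K\xi\delta a\psi_t\le3\Delta.\tag{15}$$
We may assume $\psi_t>0$, so that $\eta_t>K$. If $\beta_t\ge\delta/2$, the third coordinate gives $\Delta\ge s_{t+1}-s_t\ge K\xi\delta a\psi_t/2$, as required.

If $\beta_t<\delta/2$, then $P_t<0$. Hence $\eta_t\le2K$, and
$$\frac\delta2<\frac{\epsilon|P_t|}{P_t^2+a^2\psi_t^2}\le\frac{\epsilon}{2a\psi_t}.$$
Lemma 2(i) now gives $x_{t'}-x_t\ge K\epsilon\ge K\delta a\psi_t$. The first coordinate of $\pi_{t'}-\pi_t$ is
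$$(x_{t'}-x_t)-\eta_t\big(H'(x_{t'})-H'(x_t)\big)-(\eta_{t'}-\eta_t)H'(x_{t'})\ge\tfrac34(x_{t'}-x_t)-\Delta,$$
by (14) and the Lipschitz bound on $H'$. Thus $2\Delta\ge\frac34K\delta a\psi_t$, which proves (15).

Let $R_t=K\xi\delta a\psi_t/8$. By (14) and (15), $R_t+R_{t'}\le7\Delta/8$. Consequently, the balls with centers $\pi_t$ and radii $R_t>0$ are disjoint, and none contains the look-ahead point of another step. They also miss the plane $y=y_0$, since $a\eta_t>Ka>R_t$.

*Step 3: the lower loss.* For each $t$ with $\psi_t>0$, put $o=(w-\pi_t)/R_t$ and
$$\phi_t(w)=R_t\langle e_t,o\rangle(1-\|o\|^2)_+^2.$$
Inside its ball,
$$\nabla\phi_t=(1-\|o\|^2)^2e_t-4(1-\|o\|^2)\langle e_t,o\rangle o.$$
This gradient equals $e_t$ at the center and vanishes on the boundary. We have $|\phi_t|\le R_t\|e_t\|\le Ka^2$ and $\|\nabla\phi_t\|\le2\|e_t\|\le12a$. Differentiating once more inside the ball gives
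$$\|\nabla^2\phi_t\|\le\frac{20\|e_t\|}{R_t}\le\frac{960}{K\xi\delta}\le\frac L2.$$

Let $G=G_0+\sum_t\phi_t$. Since the supports are disjoint, $\nabla G$ has Lipschitz constant at most $1/(8K)+L/2\le L$. Also $|G|\le17Ka^2\le M$ and $\|\nabla G\|\le14a\le M$. Hence $(\mathcal F,G,w_0)$ is an instance.

By Step 2, $\nabla G(w_t)=\nabla G_0(w_t)$ and $\nabla G(w_t)-\nabla G(\pi_t)=p_t$ for every $t<T$. By induction, EBOMLC follows the prescribed trajectory. Along it, $\nabla\mathcal F(w_t)=(-\epsilon,0,0)$ for all $t\le T$. ∎

### D. Proof of Theorem 3

**Part (a).** Eventually $\eta_t\le\eta_{\max}$. Applying (6) from that time onward gives $\sum_t\eta_tS_t^2<\infty$. By (4) and Assumption 2, the update directions are bounded, so $\|z_{t+1}-z_t\|=O(\eta_t)$. Hence $\|u_t\|^2$ and $\|v_t\|^2$ change by $O(\eta_t)$ in one step.

Lemma 3 gives $u_t\to0$. If $\inf_t\tau_t>0$, then $\sum_t\eta_t\|v_t\|^2<\infty$, and the same lemma gives $v_t\to0$.

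**Part (b).** Let $k=\sqrt{1-\xi}$. The equation
$$\tau m\big((1-k)\sqrt k-m\big)=k\tag{16}$$
has a real root $m$ exactly when $\tau\ge4/(1-k)^2=\tau^*$. Such a root satisfies $0<m<\sqrt k<1$.

Put $\epsilon=M_0/2$, $I=[0,M/M_0]$ and $n=-(1,\sqrt k)$. For small $a>0$, the following is an instance:
$$\mathcal F(z)=\tfrac12f_{2\epsilon,I}(w+m\alpha),\qquad G(z)=a\,h(\langle n,z\rangle),\qquad z_0=0.$$
Write $x_t=w_t+m\alpha_t$ and $s_t=\langle n,z_t\rangle$. We show by induction that $x_t\in I$ and $s_t\le0$ for all $t$.

Suppose this holds up to time $t$. Then $\nabla\mathcal F(z_t)=\epsilon(1,m)$ and $q_t=\chi_tn$, where
$$\chi_t=ae^{s_t}\big(1-\exp(-\eta_tae^{s_t})\big)\in(0,ae^{s_t}].$$
Since $\|n\|^2=1+k$ and $\xi=1-k^2$, formula (2) gives $\xi\beta_tq_t=(\xi\delta\chi_t+(1-k)\epsilon)n$. Using (16), the update becomes
$$z_{t+1}-z_t=-\eta_t\epsilon k\,(1,-1/m)+\eta_t\xi\delta\chi_t\,(1,\tau\sqrt k).$$
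The first term is orthogonal to $\nabla\mathcal F(z_t)$. With $\nu=\epsilon k(\sqrt k/m-1)>0$ and $C=\xi\delta(1+m\tau\sqrt k)$, we obtain
$$s_{t+1}\le s_t-\nu\eta_t,\qquad0\le x_{t+1}-x_t\le Ca\,\eta_te^{s_t}.$$
Let $\Sigma_i=\sum_{j<i}\eta_j$. Comparison with an integral gives
$$0\le x_{t+1}\le Ca\sum_{i\le t}\eta_ie^{-\nu\Sigma_i}\le Ca\,e^{\nu\bar\eta}\int_0^\infty e^{-\nu y}\,dy=\frac{Ca\,e^{\nu\bar\eta}}{\nu}.$$
Choose $a$ so that the right side is at most $M/M_0$. This choice does not depend on the schedule. The induction closes, and $u_t=\epsilon$ for all $t$. ∎

### E. Proof of Theorem 4

**Part (a).** Condition on the past and on $G_t$, so that $q_t$ is fixed. Let $\hat\beta$ be the sampled multiplier and $\hat d=\hat g_t+\xi\hat\beta q_t$ the sampled direction. Its mean is
$$\bar d=\nabla\mathcal F(z_t)+\xi(\mathbb E\hat\beta)q_t.$$
Put $c=\|p_t\|/\|q_t\|$. The multiplier (5) is affine in $\hat g_t$, so (10) gives
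$$\xi|\mathbb E\hat\beta|\,\|q_t\|\le\xi c\|u_t\|+2A\eta.$$
For the multiplier (2), take expectations in (4). The $w$-part of $\hat g_t$ has mean norm at most $\|u_t\|+\sigma$, so the same inequality holds with the additional term $\xi\sigma$. In both cases, Lemma 1 applies to $\bar d$ with the stated value of $b$.

For either multiplier, the map $\hat g_t\mapsto\hat d$ is $2$-Lipschitz. The mean minimizes the mean squared distance, so $\mathbb E\|\hat d-\bar d\|^2\le4\sigma^2$. Hence
$$\mathbb E\|\hat d\|_{\tau_t}^2\le\|\bar d\|_{\tau_t}^2+4\bar\tau\sigma^2.$$
By (9) and Lemma 1,
$$\mathbb E\mathcal F(z_{t+1})-\mathcal F(z_t)\le-\frac{\gamma\eta}{2}S_t^2+\frac{5\bar\tau\eta b^2}{4\gamma}+2L\bar\tau^2\eta^2\sigma^2.$$
Taking full expectations and summing proves (8).

For the last claim, put $\eta''=\sqrt{M/(LT)}/(\bar\tau\sigma)$. Substitute $1/\eta\le1/\eta^\circ+1/\eta''$, $\eta\le\eta^\circ$ and $\eta\le\eta''$ in the three terms of (8), respectively.

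**Part (b).** Let $\epsilon=\xi\sigma/4$, $\varsigma=\sigma-2\epsilon$, $\ell=M/\epsilon$ and $I=[0,\ell]$. For $w=(x,y)$ and small $a>0$, define
$$\mathcal F=f_{\epsilon,I}(x),\qquad G_t=G=a\,h(y-x),\qquad\hat g_t=\nabla\mathcal F(w_t)\pm(\epsilon,-\varsigma),$$
with independent fair signs. Nothing depends on $\alpha$. The noise has norm at most $\epsilon+\varsigma\le\sigma$.

Put $s_t=y_t-x_t$, and suppose that $s_t\le0$ and $x_t\in I$. Then $q_t=\chi_t(-1,1)$ with $0<\chi_t\le ae^{s_t}$. Choose $a$ with $2\delta a\le\varsigma$. There are two equally likely cases.

- If $\hat g_t=(0,\varsigma)$, then $\beta_t=(\delta-\varsigma/(2\chi_t))_+=0$. The step is $\eta_t(0,-\varsigma)$.
- If $\hat g_t=(2\epsilon,-\varsigma)$, then $\xi\beta_t\chi_t=\xi\delta\chi_t+2\epsilon$. The step is $\eta_t(\xi\delta\chi_t,\ \varsigma-2\epsilon-\xi\delta\chi_t)$.

It follows that
$$0\le x_{t+1}-x_t\le\eta_t\delta ae^{s_t},\qquad s_{t+1}-s_t\le-\eta_t\epsilon\pm\eta_t(\varsigma-\epsilon),$$
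where the sign is fair. Let $\mu=\min\{1,\epsilon/(\bar\eta\sigma^2)\}$. Using $\cosh x\le e^{x^2/2}$ and $\mu\eta_t\epsilon\le1$, we obtain, conditionally on the past,
$$\mathbb E\,e^{\mu(s_{t+1}-s_t)}\le e^{-\mu\eta_t\epsilon+\mu^2\eta_t^2\sigma^2/2}\le e^{-\mu\eta_t\epsilon/2}\le1-\frac{\mu\eta_t\epsilon}{4}.$$

Decrease $a$ so that $\delta a/\ell\le\mu\epsilon/4$, and define $Y_t=e^{\mu s_t}+x_t/\ell$. Start from $x_0=0$ and $e^{\mu y_0}=1/100$. Until $Y_t\ge1$ for the first time, we have $s_t<0$ and $x_t\in I$. Since $e^{s_t}\le e^{\mu s_t}$ during that period, the estimates above show that $Y_t$, stopped at that time, is a nonnegative supermartingale.

The maximal inequality gives $\mathbb P(Y_t\ge1\text{ for some }t)\le Y_0=1/100$. On the complementary event, $x_t\in I$ and $\|\nabla_w\mathcal F(z_t)\|=\epsilon$ for all $t$. ∎
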